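# A Sharp Eigenvalue Threshold for Saving Half of the Transmissions by Ordering in Large Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen, Blum, Sadler and Zhang applied ordered transmissions to testing the covariance matrix of a decomposable Gaussian graphical model (GGM) with $K$ clusters. They showed that about half of the transmissions are saved as the minimum cluster eigenvalue $\lambda_{\min}$ tends to infinity, and they left open the conditions that are necessary and sufficient for this saving. We find the exact worst-case eigenvalue threshold for their scheme in large networks. It is a constant $\lambda_*\approx15.16$, the same for all positive priors. For fixed $\lambda>\lambda_*$, the smallest average saving over all models with $\lambda_{\min}\ge\lambda$ is $\lfloor K/2\rfloor-o(1)$ as $K\to\infty$. For $\lambda<\lambda_*$, a star-shaped model saves a fraction strictly below one half. If every cluster contains at least $r$ new sensors, the threshold is $1+\Theta(r^{-1/2})$ for large $r$.

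**Index Terms**—Converse bounds, covariance testing, decomposable graphical models, distributed detection, ordered transmissions.

## I. Introduction

Long-range transmissions use much of the energy of a battery-powered sensor network. The ordering approach of Blum and Sadler [1] avoids some of them without increasing the Bayes risk. Statistics of large magnitude are sent first, and the fusion center (FC) halts the process once the remaining statistics cannot change its decision. The approach was extended to decomposable Gaussian graphical models (GGMs) in [2] for a shift in the mean, and by Chen, Blum, Sadler and Zhang [3] for covariance testing. There, each of the $K$ cliques is a cluster whose cluster head (CH) sends one statistic.

Theorem 3 of [3] guarantees a saving of $\lceil K/2\rceil-1$ transmissions in the limit where the smallest eigenvalue $\lambda_{\min}$ of the cluster covariance matrices tends to infinity. A related limit for change detection appears in [4]. These bounds rest on the event that all $K$ local statistics have the correct sign, so they become vacuous when a network grows at a fixed signal strength. Other work changes the protocol, by ordering raw measurements [5] or by reordering with feedback [6]. To our knowledge, no finite eigenvalue was known to guarantee a saving of one half for the scheme of [3] uniformly over graphs. Finding necessary and sufficient conditions for this saving was posed as a problem in [3].

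We solve the worst-case form of this problem for large $K$. Our first contribution is that $\lambda_{\min}\ge\lambda$, for any fixed $\lambda>\lambda_*\approx15.16$, suffices on every decomposable graph and for all cluster sizes. Our second contribution is a pair of examples showing that neither $\lambda_*$ nor the guarantee $\lfloor K/2\rfloor$ can be improved. Our third contribution is the order of the threshold for large clusters. The converses concern the ordering rule of [3], not arbitrary protocols, and we make no claim at $\lambda=\lambda_*$.

The main step is an inequality for Gaussian quadratic forms. It shows that a single isolated sensor is the worst cluster, even when different kinds of clusters are mixed. A martingale argument then handles the dependence between clusters.

### A. Notation and Organization

We write $\mathbb E[W;\mathcal A]=\mathbb E[W1_{\mathcal A}]$. A chi-square variable with $d$ degrees of freedom is denoted by $X_d$, with density $f_d$ and distribution function $F_d$. The subscript is dropped when $d=1$. We put $\bar F=1-F$ and
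$$g(x)=2xf(x)=\mathbb E[X-1;X>x].$$
The positive semidefinite order is denoted by $\preceq$.

Section II recalls the scheme of [3]. Section III states the results, Section IV evaluates the constants, and Section V concludes. The proofs are in the appendices.

## II. Covariance Testing with Ordered Transmissions

### A. The Model

Let $\mathcal C_1,\dots,\mathcal C_K$, $K\ge2$, be a perfect sequence of the maximal cliques of a decomposable graph [7]. The separators are $\mathcal S_k=\mathcal C_k\cap(\mathcal C_1\cup\dots\cup\mathcal C_{k-1})$. They may be empty, and $\mathcal S_1=\emptyset$. Let $\mathcal Q_k\subseteq\{k+1,\dots,K\}$ be the set of $j\geq2$ for which $\mathcal C_k$ is the first clique containing $\mathcal S_j$. The *new sensors* of cluster $k$ form the set $\mathcal R_k=\mathcal C_k\setminus\mathcal S_k$, of size $r_k\ge1$.

The hypotheses are
$$H_0:\mathbf x\sim\mathcal N(0,\mathbf I),\qquad H_1:\mathbf x\sim\mathcal N(0,\boldsymbol\Sigma),$$
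where $\boldsymbol\Sigma^{-1}$ vanishes at distinct nonadjacent nodes. The priors $\pi_0,\pi_1>0$ are fixed, and $\tau=\ln(\pi_0/\pi_1)$.

Under either hypothesis, the law of $\mathbf x_{\mathcal R_k}$ given all earlier clusters depends only on $\mathbf x_{\mathcal S_k}$. Its covariance is $\mathbf I$ under $H_0$ and is denoted by $\mathbf V_k$ under $H_1$. Let $\lambda_{\min}$ be the smallest eigenvalue of any cluster covariance $\boldsymbol\Sigma_{\mathcal C_k}$. Since $\mathbf V_k^{-1}$ is the $\mathcal R_k$ block of $\boldsymbol\Sigma_{\mathcal C_k}^{-1}$,
$$\mathbf V_k\succeq\lambda_{\min}\mathbf I. \tag{1}$$

### B. The Ordering Rule

For a set $\mathcal U$ of nodes, twice the log-likelihood ratio of $\mathbf x_{\mathcal U}$ is
$$\ell_{\mathcal U}=\mathbf x_{\mathcal U}^T(\mathbf I-\boldsymbol\Sigma_{\mathcal U}^{-1})\mathbf x_{\mathcal U}-\ln\det\boldsymbol\Sigma_{\mathcal U},\qquad \ell_\emptyset=0 .$$
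The Bayes test compares $T=\sum_kL_k$ with $2\tau$, where
$$L_k=\ell_{\mathcal C_k}-\alpha_k\ell_{\mathcal S_k}-\sum_{j\in\mathcal Q_k}\beta_j\ell_{\mathcal S_j},\qquad\alpha_k+\beta_k=1. \tag{2}$$
We call the coefficients a *split*. A split is *standard* if
$$\beta_k=2^{K-k}\gamma\quad(k\ge2),\qquad 0\le\gamma<\frac1{2^{K-1}-1}.$$
These are the splits of [3, Theorem 3], together with their limit $\gamma=0$. With the convention $\beta_1=1$, a standard split satisfies
$$b_k:=\sum_{j\in\mathcal Q_k}\beta_j\le\beta_k\le\min\{1,2^{2-k}\}. \tag{3}$$

The CHs transmit in the order $|\tilde L_1|\ge\dots\ge|\tilde L_K|$. The FC halts them at the first $m$ for which
$$\Big|\sum_{j\le m}\tilde L_j-2\tau\Big|>(K-m)|\tilde L_m|. \tag{4}$$
Let $N_s$ be the number of transmissions saved, and let $K_s=\mathbb EN_s$.

For each sign, $\pm(\sum_{j\le m}\tilde L_j-2\tau)-(K-m)|\tilde L_m|$ is nondecreasing in $m$ and equals $\pm(T-2\tau)$ at $m=K$. The FC therefore makes the Bayes decision. Moreover, for $1\le n<K$, we have $N_s\ge n$ if and only if (4) holds at $m=K-n$.

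## III. The Threshold for Saving Half of the Transmissions

### A. Definition of the Threshold

Consider an isolated sensor whose variance under $H_1$ is $\lambda>1$. Under $H_0$ its statistic is $-(1-1/\lambda)(a-X)$, where
$$a=a(\lambda)=\frac{\lambda\ln\lambda}{\lambda-1}$$
increases strictly from $1$ to $\infty$. Let $t$ be the median of $|a-X|$, and put $u=a-t$ and $v=a+t$. Then $F(v)-F(u)=1/2$. Since $F(1)>1/2$, we have $0<u<1<v$. Both $u$ and $v$ increase strictly with $\lambda$, because they move in the same direction and $u+v=2a$. Define
$$\Psi(\lambda)=\mathbb E\big[a-X-t;\,|a-X|\ge t\big]=g(u)-g(v)-\frac{1-u}{2}. \tag{5}$$
Up to scale, this is the margin per sensor in (4) after half of a large population of such sensors has transmitted.

The function $g$ increases on $(0,1)$ and decreases on $(1,\infty)$, so $\Psi$ is strictly increasing. Section IV shows that it changes sign. **We define $\lambda_*$ as the unique zero of $\Psi$.**

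### B. Savings Above the Threshold

**Theorem 1.** *Fix $\lambda>\lambda_*$. There is a number $K_0$, depending only on $\lambda$ and $\tau$, with the following property. Consider any decomposable GGM with $K\ge K_0$ clusters in which, for every $k\ge2$, the matrix $\mathbf V_k$ has at least $\min\{2,r_k\}$ eigenvalues outside $(1/\lambda,\lambda)$. Then, for every standard split,*
$$\Pr\big(N_s\ge\lfloor K/2\rfloor\mid H_i\big)\ge1-e^{-K^{1/5}},\qquad i=0,1. \tag{6}$$
*In particular, by (1), this holds whenever $\lambda_{\min}\ge\lambda$.*

*Proof:* See Appendices A and B. ∎

Theorem 1 places no bound on cluster sizes, node degrees or largest eigenvalues. It also covers some tests of correlation structure alone. If $\boldsymbol\Sigma$ has unit diagonal, then $\lambda_{\min}\le1$ and the limit in [3] is unavailable. Yet Theorem 1 applies to every tree with unit variances whose edge correlations have magnitude at least $0.97$, since then $\mathbf V_k<1/16$ for $k\ge2$.

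### C. Limits to Further Improvement

**Theorem 2.** *Let $\lambda>1$.*

*(a) If $\lambda<\lambda_*$, there are $q<1/2$ and, for all large $K$, star-shaped models with $K$ clusters and $\lambda_{\min}\ge\lambda$ such that, for any standard splits,*
$$\limsup_{K\to\infty}\frac{K_s}{K}\le\pi_0q+\frac{\pi_1}2<\frac12 .$$

*(b) If $\lambda<\lambda_*$ and the network consists of $K$ isolated sensors with $\boldsymbol\Sigma=\lambda\mathbf I$, then $\Pr(N_s\ge qK\mid H_0)\to0$ for some $q<1/2$, whatever the split.*

*(c) For every $K\ge2$ and $\varepsilon>0$, some model with $K$ clusters and $\lambda_{\min}=\lambda$ has $K_s\le\lfloor K/2\rfloor+\varepsilon$, whatever the split.*

*Proof:* See Appendix C. ∎

Part (b) shows that no choice of coefficients in (2) extends (6) below $\lambda_*$. It leaves open the possibility that a surplus under $H_1$ offsets the deficit under $H_0$. The star in part (a) removes that surplus. Its hub has a negligible effect under $H_0$, but under $H_1$ it makes almost all local statistics nearly equal. This is why the threshold does not depend on the priors.

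Theorems 1 and 2 together give the following statement.

**Corollary 1.** *Let $W_K(\lambda)$ be the infimum of $K_s$ over all standard splits and all decomposable GGMs with $K$ clusters and $\lambda_{\min}\ge\lambda$. As $K\to\infty$,*
$$W_K(\lambda)=\lfloor K/2\rfloor-o(1)\quad\text{if }\lambda>\lambda_*,\qquad\limsup\frac{W_K(\lambda)}K<\frac12\quad\text{if }\lambda<\lambda_* .$$

### D. Large Clusters

The examples that determine $\lambda_*$ add one sensor per cluster. Larger clusters lower the threshold.

**Theorem 3.** *(a) Fix $\lambda>1$. There is $K_0(\lambda,\tau)$ such that (6) holds for every standard split and every decomposable GGM with $K\ge K_0$, $\lambda_{\min}\ge\lambda$ and*
$$r_k\ge2+\frac{50\lambda^2}{(\lambda-1)^2}\quad\text{for all }k\ge2 .$$

*(b) For every sufficiently large $r$, there are models with all $r_k=r$ and $\lambda_{\min}=1+0.9/\sqrt r$ for which $\limsup_{K\to\infty}K_s/K<1/2$, whatever the split.*

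*Proof:* See Appendix B for (a) and Appendix C for (b). ∎

For large $r$, the threshold for clusters with at least $r$ new sensors therefore lies between $1+0.9/\sqrt r$ and $1+7.1/\sqrt r$.

## IV. Numerical Results

### A. Evaluation of the Constants

Table I evaluates (5) at two values of $v$. It uses $F(x)=2\Phi(\sqrt x)-1$, where $\Phi$ is the standard normal distribution function, and $F(u)=1/2-\bar F(v)$.

**Table I. The sign change of $\Psi$**

| $\sqrt v$ | $\bar F(v)$ | $u$ | $a$ | $g(u)$ | $g(v)$ | $\Psi$ |
|---|---|---|---|---|---|---|
| 2.32 | 0.02034 | 0.41322 | 2.8978 | 0.41716 | 0.12550 | −0.0017 |
| 2.33 | 0.01981 | 0.41428 | 2.9216 | 0.41747 | 0.12315 | +0.0015 |

Interpolation gives $\lambda_*\approx15.16$. From now on, $a,u,v,t_*$ denote the values of $a,u,v,t$ at $\lambda_*$. We also set
$$c=1-\frac1{\lambda_*},\qquad\omega=\frac c2,\qquad\theta=\frac{F(u)}{f(u)},\qquad B_*=g(v)+(1-u+\theta)\bar F(v).$$
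Since $a(14.9)<2.896$ and $a(15.4)>2.924$, the table gives
$$\begin{gathered}14.9<\lambda_*<15.4,\qquad2.48<t_*<2.51,\qquad0.466<\omega<0.468,\\0.94<\theta<0.96,\qquad0.15<B_*<0.16.\end{gathered}\tag{7}$$
The proofs need no better accuracy than (7).

### B. Comparison with the Earlier Bound

Take isolated sensors with $\boldsymbol\Sigma=16\mathbf I$ and equal priors. Each local statistic has the wrong sign with probability $p\approx0.209$. The bound of [3, Theorem 2] is $\max\{0,(\lceil K/2\rceil-1)(1-Kp)\}$, which is zero for all $K\ge5$. Theorem 1 gives $K_s\ge\lfloor K/2\rfloor-o(1)$. The value of $K_0$ produced by our proof is large and has not been optimized.

## V. Conclusion

For the ordering scheme of [3] in large networks, the requirement $\lambda_{\min}\to\infty$ can be replaced by any fixed lower bound above $\lambda_*\approx15.16$, and by none below it. Above the threshold, larger eigenvalues do not improve the worst-case saving of $\lfloor K/2\rfloor-o(1)$. The exact worst-case fraction below $\lambda_*$ and the exact threshold for each $r\ge2$ remain open.

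## Appendix A: An Inequality for Gaussian Quadratic Forms

Part (a) of the first lemma is the classical chi-square mixture representation [8], [9]. We include its short proof.

**Lemma 1.** *(a) Let $z\sim\mathcal N(0,1)$, $\kappa\ge1$ and $\delta\in\mathbb R$. Then $\kappa(z+\delta)^2$ has the mixture law of $X_{1+2J}$, for a random integer $J\ge0$ with $\Pr(J=0)\le\kappa^{-1/2}$.*

*(b) Let $Z=\mathbf z^T\mathbf M\mathbf z+(\text{an affine function of }\mathbf z)$, where $\mathbf z$ is standard Gaussian and $\mathbf M$ is symmetric. Suppose that $\sigma\ne0$ and that $\mathbf M/\sigma$ has $d$ eigenvalues at least $1$. Then $Z$ has the law of $Y+\sigma X_d$, with $Y$ independent of $X_d$.*

*(c) If also $d\ge2$, $1+c\sigma>0$ and $\rho=\mathbb Ee^{-\omega Z}<\infty$, then the density $p$ of $-Z$ satisfies*
$$p(s)\le\rho\,e^{-\omega s}\,\frac{1+c\sigma}{|\sigma|}\,\|f_d\|_\infty .$$

*Proof:* With $\zeta=1/(1+2s)$,
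$$\mathbb Ee^{-s\kappa(z+\delta)^2}=\zeta^{1/2}\cdot\frac{e^{-\delta^2/2}}{\sqrt{\kappa-(\kappa-1)\zeta}}\exp\Big(\frac{\delta^2\zeta/2}{\kappa-(\kappa-1)\zeta}\Big).$$
The expression multiplying $\zeta^{1/2}$ is a power series in $\zeta$ with nonnegative coefficients. They sum to one, and the constant term is $\kappa^{-1/2}e^{-\delta^2/2}$. Since $\mathbb Ee^{-sX_d}=\zeta^{d/2}$, this proves (a).

For (b), diagonalize $\mathbf M$, complete the square in the $d$ chosen coordinates, and apply (a). Each $X_{1+2J}$ is the sum of a copy of $X$ and an independent variable.

For (c), let $p_0$ be the density of $-\sigma X_d$. Then $e^{\omega s}p_0(s)/\mathbb Ee^{-\omega\sigma X_d}$ is the density of $-\sigma X_d/(1+c\sigma)$, which is at most $(1+c\sigma)\|f_d\|_\infty/|\sigma|$. Substitute this bound into $p(s)=\mathbb Ep_0(s+Y)$. ∎

For $t\ge t_*$, define
$$A_t(z)=\big(\min\{z-t,200\}-\theta\big)1_{\{z\ge t\}},\qquad B_t(z)=(|z|+t+\theta)1_{\{z\le-t\}},$$
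and $h_t=\theta/2+A_t-B_t$. Then
$$h_t(z)\le\frac\theta2+(z-t-\theta)1_{\{|z|\ge t\}}, \tag{8}$$
with equality for $z\le t+200$. The constant $\theta$ acts as a Lagrange multiplier for the constraint that half of the CHs transmit. The definitions of $B_*$ and $\lambda_*$ give
$$\mathbb EB_{t_*}(a-X)=B_*,\qquad\mathbb Eh_{t_*}(a-X)=\Psi(\lambda_*)=0. \tag{9}$$

**Lemma 2.** *Let $\kappa_0>1$, $\xi=1-\kappa_0^{-1/2}$ and $\eta=\xi/100$. Let $Z$ be a quadratic polynomial in a standard Gaussian vector, with quadratic part $\mathbf M$ and $\rho:=\mathbb Ee^{-\omega Z}\le1+\eta$. Suppose that one of the following holds:*

1. *The dimension is one and $\mathbf M\le-\kappa_0$.*
2. *$\mathbf M$ has two eigenvalues at most $-1$.*
3. *$\mathbf M$ has an eigenvalue at least $\lambda_*$.*
4. *$\mathbf M$ or $-\mathbf M$ has $d\ge3$ eigenvalues at least $\kappa$, where $\kappa<1/c$ and $\kappa\sqrt{\pi(d-2)}\ge40/3$.*

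*Then*
$$\Pr(|Z|\le t_*)\le\tfrac12-\eta,\qquad\mathbb Eh_t(Z)\ge\eta\quad\text{for all }t\ge t_*. \tag{10}$$

*Proof:* Note that $\eta<0.01$. We first collect bounds for $A_t$ and $B_t$.

*Bounds for $A_t$.* For $d=1,2$, put $P_d(y)=\mathbb EA_t(t+y-X_d)$, which does not depend on $t$. It vanishes for $y\le0$. For $y>200$ it is at least $-\Pr(X_d>199)>-0.02$. On $(0,200)$ its derivative is $F_d-\theta f_d$, which is increasing.

For $d=1$ this derivative vanishes at $u$, and $P_1(u)=B_*-\theta/2$ by (9). For $d=2$ we have $P_2(y)=y-(2+\theta)(1-e^{-y/2})$ on $(0,200)$, with minimum $2\ln(1+\theta/2)-\theta\ge-\theta^2/4$. Conditioning on an independent $Y$ gives
$$\mathbb EA_t(Y-X)\ge B_*-\frac\theta2,\qquad\mathbb EA_t(Y-X_2)\ge-\frac{\theta^2}4. \tag{11}$$

*Bounds for $B_t$.* Suppose that $\varphi>0$ is continuous and $e^{\omega s}\varphi(s)$ is nonincreasing. The derivative of $\int_t^\infty(s+t+\theta)\varphi(s)\,ds$ with respect to $t\geq t_*$ is at most $(1/\omega-2t-\theta)\varphi(t)<0$. By (9) and (7), for $t\ge t_*$,
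$$\begin{aligned}\int_t^\infty(s+t+\theta)f(s+a)\,ds&\le B_*,\\ \int_t^\infty(s+t+\theta)e^{-\omega s}\,ds&\le e^{-\omega t_*}\Big(\frac{2t_*+\theta}\omega+\frac1{\omega^2}\Big)<5.5 .\end{aligned}\tag{12}$$
We also have $\int_{-t_*}^{t_*}e^{-\omega s}ds<e^{\omega t_*}/\omega<7$. Below, $p$ denotes the density of $-Z$.

*Case 1.* By Lemma 1(a), $Z$ has the law of $a'-X_{1+2J}$ for a constant $a'$, with $\Pr(J\ge1)\ge\xi$. Since $\mathbb Ee^{\omega X_d}=\lambda_*^{d/2}$ and $e^{\omega a}=\lambda_*^{1/2}$,
$$\rho=e^{-\omega(a'-a)}\,\mathbb E\lambda_*^J .$$
As $\mathbb E\lambda_*^J\ge1+\xi\ge\rho$, it follows that $a'\ge a$.

The weights $w_j=\Pr(J=j)\lambda_*^j/\mathbb E\lambda_*^J$ sum to one, and $w_0\le1-\xi$. The identity $f_d(x)=\lambda_*^{d/2-1}e^{-\omega x}f_d(x/\lambda_*)$ yields
$$p(s)=\frac{\rho\,e^{-\omega s}}{\lambda_*}\sum_{j\ge0}w_jf_{1+2j}\Big(\frac{s+a'}{\lambda_*}\Big).$$
Let $s>-a$. Because $f$ decreases, replacing $a'$ by $a$ can only increase the term $j=0$. For $j\ge1$, we have $\|f_{1+2j}\|_\infty\le\|f_3\|_\infty=(2\pi e)^{-1/2}<1/4$. Applying the identity again,
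$$p(s)\le\rho\Big[w_0f(s+a)+(1-w_0)\frac{e^{-\omega s}}{4\lambda_*}\Big],\qquad s>-a .$$
Since $t_*<a$, we may integrate this bound and use (12) to obtain
$$\Pr(|Z|\le t_*)\le\rho\Big[\frac{w_0}2+\frac{1-w_0}4\Big]\le(1+\eta)\Big(\frac12-\frac\xi4\Big)\le\frac12-\eta,$$
$$\mathbb EB_t(Z)\le\rho\big[w_0B_*+0.1(1-w_0)\big]\le(1+\eta)(B_*-0.05\xi)\le B_*-\eta .$$
Lemma 1(b) and the first inequality in (11) now give $\mathbb Eh_t(Z)\ge\eta$.

*Case 2.* Lemma 1 with $\sigma=-1$ and $d=2$ gives $p(s)\le\rho e^{-\omega s}/(2\lambda_*)$. Hence $\Pr(|Z|\le t_*)<0.24$ and $\mathbb EB_t(Z)<0.19$. By (11),
$$\mathbb Eh_t(Z)\ge\theta/2-\theta^2/4-0.19>0.05 .$$

*Case 3.* Here $Z$ has the law of $Y+\lambda_*X$. Since $f$ decreases,
$$\Pr(|Z|\le t_*)\le F(2t_*/\lambda_*)\le\sqrt{4t_*/(\pi\lambda_*)}<0.47 .$$
The density $f$ is log-convex on $(0,\infty)$, and hence so is $\bar F$. This implies $\bar F(x+y)\ge\bar F(x)\bar F(y)$ for all real $x$ and all $y\ge0$. Conditioning on $Y$,
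$$\Pr(Z\ge s+y)\ge\Pr(Z\ge s)\,\bar F(y/\lambda_*). \tag{13}$$
From $\min\{x,200\}\ge x-x^2/800$, we get $\mathbb E\min\{\lambda_*X,200\}\ge\lambda_*-3\lambda_*^2/800>14$. Integrating (13) over $0\le y\le200$ with $s=t$ therefore gives $\mathbb EA_t(Z)\ge13\Pr(Z\ge t)$.

Since $\omega(2t+\theta)>2$, we have $B_t(z)\le(2t+\theta)e^{-\omega t}e^{-\omega z}$, and $(2t+\theta)e^{-\omega t}$ decreases in $t$. Thus $\mathbb EB_t(Z)<2$ for $t\ge t_*$, and $\mathbb EB_t(Z)<0.3$ for $t\ge9$.

If $t\ge9$, then $\mathbb Eh_t(Z)>0.47-0.3>\eta$. If $t_*\le t\le9$, then (13) with $s=-t$ and $y=2t$, together with Markov's inequality, gives
$$\Pr(Z\ge t)\ge(1-\rho e^{-\omega t_*})\bar F(1.21)>0.68\times0.27>0.18 .$$
Hence $\mathbb Eh_t(Z)>0.47+2.34-2>\eta$.

*Case 4.* The mode of $f_d$ is $d-2$, so Stirling's lower bound gives $\|f_d\|_\infty\le1/(2\sqrt{\pi(d-2)})$. Lemma 1 with $\sigma=\pm\kappa$ gives both $p(s)\le0.0375$ and $p(s)\le0.075\rho e^{-\omega s}$. The first bound yields $\Pr(|Z|\le t_*)<0.19$ and $\mathbb EA_t(Z)\ge-0.0375\,\theta^2/2>-0.02$. The second yields $\mathbb EB_t(Z)<0.42$. Hence $\mathbb Eh_t(Z)>0.03$. ∎

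## Appendix B: Proofs of Theorem 1 and Theorem 3(a)

We work under $H_i$. Put $Z_k=(2i-1)L_k/c$ and $\Lambda=K^{1/4}$. Let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ clusters. Throughout, $K$ is taken large in terms of $\lambda$ and $\tau$ only.

**Step 1: The quadratic part.** Let $\mathbf P$ be the $\mathcal R_k$ block of the matrix of the quadratic form in (2). For $\mathcal S\subseteq\mathcal C_k$,
$$0\le\|\mathbf x_{\mathcal S}\|^2\le\|\mathbf x_{\mathcal C_k}\|^2,\qquad0\le\mathbf x_{\mathcal S}^T\boldsymbol\Sigma_{\mathcal S}^{-1}\mathbf x_{\mathcal S}\le\mathbf x_{\mathcal C_k}^T\boldsymbol\Sigma_{\mathcal C_k}^{-1}\mathbf x_{\mathcal C_k}.$$
Applying these inequalities to vectors supported on $\mathcal R_k$ gives
$$(1-b_k)\mathbf I-\mathbf V_k^{-1}\preceq\mathbf P\preceq\mathbf I-(1-b_k)\mathbf V_k^{-1}.$$

Given $\mathcal F_{k-1}$, the variable $Z_k$ is a quadratic polynomial in a standard Gaussian vector of dimension $r_k$. Its quadratic part $\mathbf M_k$ is $-\mathbf P/c$ under $H_0$ and $\mathbf V_k^{1/2}\mathbf P\mathbf V_k^{1/2}/c$ under $H_1$. In both cases, with $\boldsymbol\Gamma_k=\mathbf V_k^{2i-1}$,
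$$(1-b_k)\boldsymbol\Gamma_k-\mathbf I\preceq c\,\mathbf M_k\preceq\boldsymbol\Gamma_k-(1-b_k)\mathbf I. \tag{14}$$
Let $k>\Lambda$, so that $b_k\le2^{2-\Lambda}$ is as small as needed.

For Theorem 1, fix $\kappa_0\in(1,(1-1/\lambda)/c)$. If $\boldsymbol\Gamma_k$ has an eigenvalue at least $\lambda$, then (14) and $(\lambda_*-1)/c=\lambda_*$ put $\mathbf M_k$ in Case 3 of Lemma 2. Otherwise $\boldsymbol\Gamma_k$ has $\min\{2,r_k\}$ eigenvalues at most $1/\lambda$, and $\mathbf M_k$ is in Case 1 or Case 2.

For Theorem 3(a), set $\kappa_0=2$ and $\kappa=(1-1/\lambda-b_k)/c$. By (1) and (14), $(2i-1)\mathbf M_k\succeq\kappa\mathbf I$. Since $\sqrt{50\pi}/c>40/3$, Case 4 applies with $d=r_k$.

The remaining steps are the same for both theorems, with $\eta$ as in Lemma 2.

**Step 2: The exponential moment.** For $\mathcal S\subseteq\mathcal C_k$, let
$$U_{\mathcal S}=\exp\{-(2i-1)(\ell_{\mathcal C_k}-\ell_{\mathcal S})/2\}.$$
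This is a conditional likelihood ratio of the false hypothesis to the true one, so $\mathbb E[U_{\mathcal S}\mid\mathbf x_{\mathcal S}]=1$. By (3),
$$L_k=\alpha_k(\ell_{\mathcal C_k}-\ell_{\mathcal S_k})+(\beta_k-b_k)\ell_{\mathcal C_k}+\sum_{j\in\mathcal Q_k}\beta_j(\ell_{\mathcal C_k}-\ell_{\mathcal S_j})$$
is a convex combination. Hence $e^{-\omega Z_k}\le\alpha_kU_{\mathcal S_k}+U'$, where $U'\ge0$ and $\mathbb EU'=\beta_k$. In particular, $\mathbb Ee^{-\omega Z_k}\le1$ for every $k$.

Put $\rho_k=\mathbb E[e^{-\omega Z_k}\mid\mathcal F_{k-1}]$. The Markov property gives $\mathbb E[U_{\mathcal S_k}\mid\mathcal F_{k-1}]=1$, so $\rho_k\le1+\mathbb E[U'\mid\mathcal F_{k-1}]$. Therefore $\Pr(\rho_k>1+\eta)\le\beta_k/\eta$.

Call $k$ *good* if $k>\Lambda$ and $\rho_k\le1+\eta$. This event belongs to $\mathcal F_{k-1}$, and on it the conditional law of $Z_k$ satisfies (10). Let $\mathcal E$ be the event that every $k>\Lambda$ is good and $\min_kZ_k\ge-\Lambda$. Then
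$$\Pr(\mathcal E^c)\le2^{3-\Lambda}/\eta+Ke^{-\omega\Lambda}. \tag{15}$$

**Step 3: The median magnitude.** Let $m=\lceil K/2\rceil$, and let $\hat t$ be the $m$-th largest of the $|Z_k|$. We use Azuma's inequality [10]: a sum of at most $K$ martingale differences, each bounded in magnitude by $D$, exceeds $y>0$ with probability at most $e^{-y^2/(2KD^2)}$.

By (10), except with probability $e^{-\eta^2K/8}$, at most $(1-\eta)K/2$ good indices have $|Z_k|\le t_*$. If $\mathcal E$ also holds, at most $\Lambda$ indices are not good, and so $\hat t>t_*$.

**Step 4: Uniformity in $t$.** There is no model-independent upper bound on $\hat t$, so we use the infinite grid $\{t_*+j\eta/4:j=0,1,\dots\}$. For a grid point $s$, let $Y_k^s=h_s(Z_k)$ if $k$ is good and $Z_k\ge-\Lambda$. Otherwise let $Y_k^s=\theta/2$. Since $h_s(z)\le\theta/2$ for $z<0$, (10) gives
$$\mathbb E[Y_k^s\mid\mathcal F_{k-1}]\ge\eta .$$
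Also $|Y_k^s|\le3\Lambda$.

Let $k_s$ be the first $k$ with $Y_k^s<\theta/2$, or $\infty$ if there is none. The inequality $Y_k^s<\theta/2$ requires either $s\le\Lambda$ or $Z_k-\theta<s\le Z_k$. For each $k$, it therefore holds at no more than $8\Lambda/\eta$ grid points. Consequently,
$$\sum_s\Pr(k_s\le K)\le8K\Lambda/\eta. \tag{16}$$

If $k_s=\infty$, then $\sum_kY_k^s\ge\theta K/2$. On the event $\{k_s=j\}\in\mathcal F_j$, the terms before $j$ are at least $\eta$, and the $j$-th term is at least $-3\Lambda$. Apply Azuma's inequality to the later terms, conditionally on $\mathcal F_j$, with $D=6\Lambda$. Except with conditional probability $e^{-\eta^2\sqrt K/1152}$,
$$\sum_kY_k^s\ge\eta(K-1)-3\Lambda-\frac{\eta K}4\ge\frac{\eta K}2. \tag{17}$$
By (16), inequality (17) holds at all grid points simultaneously, except with probability $(8K\Lambda/\eta)e^{-\eta^2\sqrt K/1152}$.

**Step 5: Halting.** The failure probabilities in Steps 2–4 sum to less than $e^{-K^{1/5}}$. Suppose that none of these failures occurs, and choose the grid point $s$ with $s\le\hat t<s+\eta/4$.

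We have $h_{\hat t}\ge h_s-\eta/4$ everywhere. Indeed, the two functions agree for $|z|<s$ and differ by at most $\eta/4$ for $|z|\ge\hat t$. For $s\le|z|<\hat t$, we have $h_s(z)\le\theta/2=h_{\hat t}(z)$.

On $\mathcal E$, we have $h_s(Z_k)=Y_k^s$ for $k>\Lambda$, and $h_s(Z_k)\ge Y_k^s-3\Lambda$ for $k\le\Lambda$. Hence
$$\sum_kh_{\hat t}(Z_k)\ge\frac{\eta K}4-3\sqrt K>\frac{2|\tau|}c .$$

Let $\tilde Z_j=(2i-1)\tilde L_j/c$. An index outside the first $m$ with $|Z_k|\ge\hat t$ has $|Z_k|=\hat t$, so it makes the last term of (8) negative. Since $m\ge K/2$,
$$\sum_kh_{\hat t}(Z_k)\le\frac{\theta K}2+\sum_{j\le m}(\tilde Z_j-\hat t-\theta)\le\sum_{j\le m}\tilde Z_j-(K-m)\hat t .$$
The last two displays imply (4) at $m=\lceil K/2\rceil$. Thus $N_s\ge\lfloor K/2\rfloor$. ∎

## Appendix C: Proofs of Theorem 2 and Theorem 3(b)

**Lemma 3.** *Let $G$ be integrable with $\mathbb EG>0$. Suppose that the distribution function of $|G|$ is continuous and is strictly increasing on $(0,\infty)$. Suppose also that its median $t$ satisfies*
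$$\mathbb E[G;|G|\ge t]<t/2. \tag{18}$$
*Consider a sequence of models for which, under $H_i$,*
$$\frac1K\sum_k|(2i-1)L_k-G_k|\to0$$
*in probability, where the $G_k$ are independent copies of $G$. Then $\Pr(N_s\ge qK\mid H_i)\to0$ for some $q<1/2$ depending only on the law of $G$.*

*Proof:* Let $t_q$ be the $q$-quantile of $|G|$. By continuity, choose $q\in(0,1/2)$ with $\mathbb E[G;|G|\ge t_q]<qt_q$. Put $m=K-\lceil qK\rceil$.

In probability, the empirical distribution of the $(2i-1)L_k$ converges to the law of $G$, both weakly and in first absolute moment. Therefore
$$|\tilde L_m|\to t_q,\qquad\frac{2i-1}K\sum_{j\le m}\tilde L_j\to\mathbb E[G;|G|\ge t_q].$$
The probability that (4) holds at $m$ in favor of $H_i$ thus tends to zero. Halting in favor of the other hypothesis implies $(2i-1)(T-2\tau)<0$. This also has vanishing probability, because $(2i-1)T/K\to\mathbb EG>0$. ∎

**Proof of Theorem 2(b).** For $1<\nu<\lambda_*$, let
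$$G^{(\nu)}=\ln\nu-(1-1/\nu)X=(1-1/\nu)\big(a(\nu)-X\big).$$
Its mean is positive, and it satisfies (18) because $\Psi(\nu)<0$. For isolated sensors all separators are empty, so the split is irrelevant. Under $H_0$, the variables $-L_k$ are independent copies of $G^{(\lambda)}$, and Lemma 3 applies. ∎

**Proof of Theorem 2(a).** Fix $\nu\in(\lambda,\lambda_*)$. Take nodes $0,1,\dots,K$ and cliques $\mathcal C_k=\{0,k\}$. With $z_0,\dots,z_K$ independent and standard Gaussian, define the law under $H_1$ by
$$x_0=\sqrt K\,z_0,\qquad x_k=\mu+\sqrt\nu\,z_k,\qquad\text{where }\mu=K^{-1/4}x_0 .$$
The quadratic form of $\boldsymbol\Sigma_{\mathcal C_k}^{-1}$ is $x_0^2/K+(x_k-K^{-1/4}x_0)^2/\nu$. Its matrix tends to $\operatorname{diag}(0,1/\nu)$, so $\lambda_{\min}\to\nu>\lambda$.

We have $\ell_{\{0\}}=(1-1/K)x_0^2-\ln K$ and
$$D_k:=\ell_{\mathcal C_k}-\ell_{\{0\}}=x_k^2-(x_k-\mu)^2/\nu-\ln\nu .$$
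For a standard split, $L_1=D_1+(1-b_1)\ell_{\{0\}}$, and $L_k=D_k+\beta_k\ell_{\{0\}}$ for $k\ge2$. Hence
$$\sum_k|L_k-D_k|=|\ell_{\{0\}}|. \tag{19}$$
The limits of random quantities below are in probability.

Under $H_0$, we have $\mu\to0$ and $\ell_{\{0\}}/K\to0$. The variables $G_k=\ln\nu-(1-1/\nu)x_k^2$ are independent copies of $G^{(\nu)}$, and $|D_k+G_k|\le2|\mu x_k|+\mu^2$. By (19) and Lemma 3, $\Pr(N_s\ge qK\mid H_0)\to0$ for some $q<1/2$.

Under $H_1$, we have $|\mu|=K^{1/4}|z_0|\to\infty$ and $\ell_{\{0\}}/(K\mu^2)\to0$. Moreover,
$$D_k=\mu^2+2\sqrt\nu\,\mu z_k+(\nu-1)z_k^2-\ln\nu .$$
By (19), $K^{-1}\sum_k|L_k/\mu^2-1|\to0$. Fix $q'\in(1/2,1)$ and take $m=K-\lceil q'K\rceil$. After division by $K\mu^2$, the left side of (4) tends to $1-q'$ and the right side tends to $q'$. Thus $\Pr(N_s\ge q'K\mid H_1)\to0$.

Since $N_s\le K$, averaging over the hypotheses and letting $q'\downarrow1/2$ proves the claim. ∎

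The last two proofs use $K$ disjoint cliques of size $r$, each with covariance $\lambda\mathbf I+r^{-2}\mathbf 1\mathbf 1^T$. The eigenvalues $\nu_1,\dots,\nu_r$ of this matrix equal $\lambda$, except for one that equals $\lambda+1/r$. The split is irrelevant. Under each hypothesis the $L_k$ are independent, with the law of
$$\sum_{j=1}^r\big[(1-1/\nu_j)z_j^2-\ln\nu_j\big]\ \text{ under }H_0,\qquad\sum_{j=1}^r\big[(\nu_j-1)z_j^2-\ln\nu_j\big]\ \text{ under }H_1. \tag{20}$$

**Proof of Theorem 2(c).** Fix $K$ and $\lambda$, and let $r\to\infty$. By (20), under each hypothesis all the $L_k/r$ converge in probability to the same nonzero constant. With probability tending to one, (4) then fails for every $m<K/2$, and so $N_s\le\lfloor K/2\rfloor$. ∎

**Proof of Theorem 3(b).** Take $\lambda=1+0.9/\sqrt r$. By (20) and the central limit theorem, under $H_i$ the variable $(2i-1)L_1$ converges in law to $G\sim\mathcal N(0.405,1.62)$ as $r\to\infty$. Its second moments stay bounded.

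The median $t$ of $|G|$ is at least the corresponding median for the centered normal law, so $t\ge0.674\sqrt{1.62}>0.85$. Since $G$ is normal with positive mean, $\mathbb E[G;|G|<t]\ge0$. Therefore
$$\mathbb E[G;|G|\ge t]\le0.405<t/2 .$$
The medians and truncated means converge, so $(2i-1)L_1$ itself satisfies (18) for all large $r$. The other assumptions of Lemma 3 follow from (20). Fixing such an $r$ and applying Lemma 3 under both hypotheses gives $\limsup_{K\to\infty}K_s/K<1/2$. ∎

## References

[1] R. S. Blum and B. M. Sadler, "Energy efficient signal detection in sensor networks using ordered transmissions," *IEEE Trans. Signal Process.*, vol. 56, no. 7, pp. 3229–3235, 2008.

[2] J. Zhang, Z. Chen, R. S. Blum, X. Lu, and W. Xu, "Ordering for reduced transmission energy detection in sensor networks testing a shift in the mean of a Gaussian graphical model," *IEEE Trans. Signal Process.*, vol. 65, no. 8, pp. 2178–2189, 2017.

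[3] Y. Chen, R. S. Blum, B. M. Sadler, and J. Zhang, "Testing the structure of a Gaussian graphical model with reduced transmissions in a distributed setting," arXiv:1905.01376, 2019.

[4] Y. Chen, R. S. Blum, and B. M. Sadler, "Ordering for communication-efficient quickest change detection in a decomposable graphical model," arXiv:2008.03871, 2020.

[5] S. Sen Gupta and N. B. Mehta, "Correlation-aware ordered transmissions scheme for energy-efficient detection," in *Proc. IEEE ICC*, 2020.

[6] S. Adhikary and N. B. Mehta, "Improving energy-efficiency using successively reordered transmissions and feedback," in *Proc. IEEE GLOBECOM*, 2021.

[7] S. L. Lauritzen, *Graphical Models*. Clarendon Press, 1996.

[8] H. Robbins and E. J. G. Pitman, "Application of the method of mixtures to quadratic forms in normal variates," *Ann. Math. Statist.*, vol. 20, pp. 552–560, 1949.

[9] H. Ruben, "Probability content of regions under spherical normal distributions, IV," *Ann. Math. Statist.*, vol. 33, pp. 542–570, 1962.

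[10] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Math. J.*, vol. 19, pp. 357–367, 1967.
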